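# On double direction methods for convex constrained nonlinear equations beyond monotonicity: a two-eigenvalue threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**
Convergence proofs for derivative-free projection methods usually rest on monotonicity or on a Minty-type condition. In this paper, uniform monotonicity is replaced by the weaker requirement that the two smallest eigenvalues of the symmetrized Jacobian have a uniformly positive sum. This allows several isolated solutions. For Lipschitz mappings that also satisfy a coercivity condition and a boundary condition, a projected double direction iteration with a small step is proved to converge to a solution. All these hypotheses on the problem follow from those of Halilu et al. (2021). Their hybrid method also converges, provided its trial step is small and $-F$ points into the feasible set. A stationarity residual $\epsilon$ is reached in $O(\epsilon^{-2})$ evaluations, or $O(\epsilon^{-5})$ if the eigenvalue sum is only nonnegative, independently of the dimension. Two eigenvalues is the exact threshold for such bounds. If any positive fraction of the third eigenvalue is added to the sum, every deterministic or randomized method needs, in the worst case, a number of evaluations exponential in the dimension. The Lipschitz constant and accuracy in this lower bound depend only on that fraction.

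**Keywords** Derivative-free method · Double direction method · Nonmonotone equations · Global convergence · Evaluation complexity

**Mathematics Subject Classification** Primary 65K05; Secondary 65H10 · 90C30 · 90C60

## 1 Introduction

Equilibrium models in science and engineering often lead to a system

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is nonlinear and $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex. Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean or spectral norm, and $F_k=F(x_k)$.

**Definition 1.1** The mapping $F$ is monotone with modulus $c\ge0$ if

$$(F(x)-F(y))^T(x-y)\ge c\|x-y\|^2,\qquad\forall x,y\in\mathbb R^n. \tag{1.2}$$

It is uniformly monotone if $c>0$.

Solodov and Svaiter (1999) solved monotone equations by projecting onto a hyperplane that separates the iterate from the solutions, and Wang et al. (2007) added convex constraints. Double direction iterations, introduced for minimization by Duranovic-Milicic (2008), were carried over to equations by Halilu and Waziri (2018). Halilu et al. (2021) combined the two ideas in the hybrid method HDDM. Their Theorem 3.6 states that $\liminf_k\|F_k\|=0$ if $F$ is Lipschitz and uniformly monotone and (1.1) is solvable.

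Much more is now known. Ibrahim et al. (2023) proved global convergence of a projection method for pseudomonotone mappings without Lipschitz continuity; see also Hamiss et al. (2026) for the monotone case. For unconstrained monotone problems, Yoon and Ryu (2021) obtained the optimal $O(\epsilon^{-1})$ complexity under Lipschitz continuity, and Rudomanov et al. (2026) treated a generalized Lipschitz condition. Beyond monotonicity, Diakonikolas et al. (2021) and Alacaoglu et al. (2024) obtained polynomial bounds under the weak Minty condition. Without constraints, it asks for a solution $x^*$ and a sufficiently small $\varrho\ge0$ such that

$$F(x)^T(x-x^*)\ge-\varrho\|F(x)\|^2,\qquad\forall x\in\mathbb R^n. \tag{1.3}$$

Monotone and pseudomonotone mappings with a zero satisfy (1.3). However, (1.3) fails for every $\varrho$ as soon as $F$ has two nonsingular zeros (Remark 3.2).

We weaken (1.2) in a different way. A Lipschitz mapping is differentiable almost everywhere. Let $\lambda_1(x)\le\dots\le\lambda_n(x)$ be the eigenvalues of $\frac12(F'(x)+F'(x)^T)$.

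**Definition 1.2** Let $1\le p\le n$ and $q=\lfloor p\rfloor$. A Lipschitz mapping is *$p$-trace monotone* with modulus $c\ge0$ if, almost everywhere,

$$\lambda_1+\dots+\lambda_q+(p-q)\lambda_{q+1}\ge pc, \tag{1.4}$$

where the last term is omitted for integer $p$.

For $p=1$ this is (1.2), and the condition weakens as $p$ grows. Such sums occur in dimension estimates for attractors (Douady and Oesterlé 1980) and in the theory of $p$-convexity (Harvey and Lawson 2013).

The closest earlier work concerns the flow $\dot x=-F(x)$, which contracts areas when $\lambda_1+\lambda_2>0$. Hartman and Olech (1962) used this condition to study global stability. Smith (1986) proved that the trajectories of a dissipative $C^1$ system of this kind converge to equilibria. Li and Muldowney (1993, 1995) extended the theory by means of surfaces spanning closed curves; see also Wu et al. (2022). Smith's argument uses the closing lemma and gives no rate. We borrow the idea of area contraction from these works. We know of no earlier evaluation bound for this class.

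The contributions of this paper are as follows.

- For Lipschitz, coercive, $2$-trace monotone mappings with $c>0$, the whole sequence of a small-step projected double direction method converges. Its limit solves (1.1) under a boundary condition. These hypotheses on the problem are strictly weaker than those of Halilu et al. (2021).
- HDDM itself converges on this class if its trial step is small and $-F$ points into $\Omega$.
- The stationarity residual reaches $\epsilon$ in $O(\epsilon^{-2})$ evaluations. For $c=0$, regularization gives $O(\epsilon^{-5})$. Neither bound depends on $n$.
- For each $p>2$, there are unconstrained coercive $p$-trace monotone problems, with constants depending only on $p$, that require exponentially many evaluations in $n$.

**Table 1** Comparison with earlier work

| Work | Main assumptions | Process | Conclusion |
|---|---|---|---|
| Halilu et al. (2021) | $\lambda_1\ge c>0$, Lipschitz, solvable | HDDM | $\liminf\lVert F_k\rVert=0$ |
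| Ibrahim et al. (2023) | Pseudomonotone, solvable | Projection method | Global convergence |
| Diakonikolas et al. (2021) | (1.3) with small $\varrho$, Lipschitz | Extragradient type | $O(\epsilon^{-2})$ |
| Smith (1986) | $\lambda_1+\lambda_2>0$, $C^1$, dissipative | Flow | Convergence, no rate |
| This article | $\lambda_1+\lambda_2\ge2c>0$, Lipschitz, coercive, boundary condition | Small-step iterations | Convergence, $O(\epsilon^{-2})$ |

Section 2 presents the algorithms and Sect. 3 analyses them. Section 4 constructs the hard problems for $p>2$, and Sect. 5 concludes.

## 2 Preliminaries and algorithms

Let $P_\Omega$ be the projection onto $\Omega$. For $x\in\Omega$, let $N_\Omega(x)=\{v:v^T(y-x)\le0\ \ \forall y\in\Omega\}$ be the normal cone. The projection is nonexpansive, and

$$z-P_\Omega[z]\in N_\Omega(P_\Omega[z]). \tag{2.1}$$

The stationarity residual at $x\in\Omega$ is

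$$\operatorname{res}(x)=\min\{\|F(x)+v\|:v\in N_\Omega(x)\}.$$

The double direction step of Halilu et al. (2021) has the form $x_k-t(\alpha_k\gamma_k^{-1}+\alpha_k^2)F_k$. Freezing its coefficient at a value $h$ and projecting gives our first algorithm. It coincides with the classical projection iteration for variational inequalities, so only its analysis is new.

---
**Algorithm 1: Projected double direction method**

**Input:** $x_0\in\Omega$ and $h>0$. Set $k=0$.

**Step 1:** Compute $x_{k+1}=P_\Omega[x_k-hF_k]$.

**Step 2:** If $x_{k+1}=x_k$, stop. Otherwise increase $k$ by one and return to Step 1.

---

The second algorithm is HDDM with zero stopping tolerance, written in terms of its effective step $h_k$. We add a convention for $y_k^Ts_k=0$, a case that uniform monotonicity excludes.

---
**Algorithm 2: HDDM (Halilu et al. 2021)**

**Input:** $x_0\in\Omega$, $t\in(1,2)$, $\rho\in(0,1)$ and $\sigma,\xi>0$. Set $\gamma_0=1$, $t_0=1$, $t_k=t$ for $k\ge1$, and $k=0$.

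**Step 1:** If $F_k=0$, stop.

**Step 2:** Take the first $\alpha_k$ among $\xi,\xi\rho,\xi\rho^2,\dots$ for which $h_k=t_k(\alpha_k\gamma_k^{-1}+\alpha_k^2)$ and $z_k=x_k-h_kF_k$ satisfy $F(z_k)^TF_k\ge\sigma h_k\|F_k\|^2$.

**Step 3:** Compute

$$x_{k+1}=P_\Omega\Big[x_k-\frac{(x_k-z_k)^TF(z_k)}{\|F(z_k)\|^2}F(z_k)\Big].$$

**Step 4:** With $s_k=z_k-x_k$ and $y_k=F(z_k)-F_k$, set $\gamma_{k+1}=\|s_k\|^2\|y_k\|^2/(y_k^Ts_k)^2$, or $\gamma_{k+1}=1$ if $y_k^Ts_k=0$.

**Step 5:** Increase $k$ by one and return to Step 1.

---

If either algorithm stops, its sequence is continued as a constant.

Our analysis tracks the area spanned by the iterates. A *cycle* $Z$ is a finite signed sum of oriented Lipschitz curves whose endpoints cancel. Following the duality behind the flat norm of Whitney (1957), define

$$A(Z)=\sup\Big\{\int_ZG^Tdx:\ G\in C^\infty(\mathbb R^n,\mathbb R^n),\ \|G'-G'^T\|\le1\text{ everywhere}\Big\}.$$

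This functional is subadditive, and $A(-Z)=A(Z)$.

Write $\|a\wedge b\|$ for the area of the parallelogram spanned by $a$ and $b$. Given Lipschitz curves $v,w:[0,1]\to\mathbb R^n$, let $Z(v,w)$ be the boundary of the ruled surface $(1-s)v(u)+sw(u)$. Stokes' theorem gives

$$
\begin{aligned}
A(Z(v,w))&\le\int_0^1\!\!\int_0^1\|(w-v)\wedge((1-s)v'+sw')\|\,ds\,du\\
&\le\max_u\|w(u)-v(u)\|\cdot\max\{\operatorname{length}v,\operatorname{length}w\}.
\end{aligned}\tag{2.2}
$$

Taking $w$ constant shows that $A$ is finite on closed curves, and hence on all cycles.

## 3 Convergence analysis

**Assumption 3.1**

(B1) $F$ is Lipschitz continuous on $\mathbb R^n$ with constant $L>0$.

(B2) $F$ is $2$-trace monotone with modulus $c\ge0$.

(B3) There is $R>0$ with $\|F_0\|\le LR$ such that $F(x)^T(x-x_0)\ge\frac c2\|x-x_0\|^2$ whenever $x\in\Omega$ and $\|x-x_0\|\ge R$.

Where stated, we also use one of the following boundary conditions.

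(B4) If $x\in\Omega$ and $\operatorname{res}(x)=0$, then $F(x)=0$.

(B5) $F(x)^Tv\ge0$ for all $x\in\Omega$ and $v\in N_\Omega(x)$.

**Remark 3.2**

(a) The assumptions of Halilu et al. (2021) imply (B1)–(B4). Indeed, (1.2) with $c>0$ gives (B2), and it gives (B3) for any positive $R\ge2\|F_0\|/c$. If $x^*$ solves (1.1) and $\operatorname{res}(x)=0$, then $c\|x-x^*\|^2\le F(x)^T(x-x^*)\le0$, which gives (B4).

(b) Condition (B3) holds for large $R$ whenever $\Omega$ is bounded. Condition (B5) says that $-F$ points into $\Omega$, and it holds when $\Omega=\mathbb R^n$. It implies $\operatorname{res}(x)=\|F(x)\|$, and hence (B4).

(c) The mapping

$$F(x)=(x_1-2\tanh x_1,\,2x_2,\dots,2x_n)^T+Sx,\qquad S^T=-S,$$

satisfies (B1)–(B5) on $\mathbb R^n$ with $c=1/2$. For small $S\ne0$, it is not a gradient and has three nonsingular zeros.

No $C^1$ mapping with two nonsingular zeros satisfies (1.3). To see this, take a nonsingular zero $\bar x\ne x^*$. For small $\eta>0$, there is $x=\bar x+O(\eta)$ with $F(x)=-\eta(\bar x-x^*)$. The left side of (1.3) is then $-\eta\|\bar x-x^*\|^2+O(\eta^2)$, while the right side is $O(\eta^2)$.

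In Lemmas 3.3–3.6 we assume (B1)–(B3) with $c>0$ and write $\kappa=L/c\ge1$.

**Lemma 3.3** *Let $Z$ be a closed Lipschitz curve.*

*(a) $|\int_ZF^Tdx|\le2LA(Z)$. Also, $|\int_Zf\,d\phi|\le A(Z)$ for all $1$-Lipschitz functions $f,\phi:\mathbb R^n\to\mathbb R$.*

*(b) If $0<h<1/L$ and $\Phi$ is $I-hF$ or $P_\Omega\circ(I-hF)$, then*

$$A(\Phi Z)\le(1-2ch+L^2h^2)A(Z).$$

*(c) $2cA(Z)\le\int_Z\|F\wedge dx\|$.*

*Proof* Mollification preserves Lipschitz constants. It also preserves (B2), which is equivalent to $a^TF'a+b^TF'b\ge2c$ for all orthonormal pairs $a,b$. Line integrals pass to the limit when the integrands and the curves converge uniformly and the curves have bounded Lipschitz constants. In (a) and (b), we may therefore replace $F,f,\phi,P_\Omega$ by their mollifications.

For (a), use $\|F'-F'^T\|\le2L$. The field $G=f\nabla\phi$ satisfies $\|G'-G'^T\|=\|\nabla f\wedge\nabla\phi\|\le1$, which gives the second claim.

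For (b), let $G$ be admissible in the definition of $A$, and put $\tilde G=\Phi'^T(G\circ\Phi)$. Then

$$\int_{\Phi Z}G^Tdx=\int_Z\tilde G^Tdx,\qquad \tilde G'-\tilde G'^T=\Phi'^T\big((G'-G'^T)\circ\Phi\big)\Phi'.$$

The norm of a skew-symmetric matrix is attained by its bilinear form on an orthonormal pair $a,b$. For any such pair,

$$\|\Phi'a\|\|\Phi'b\|\le\tfrac12\big(\|a-hF'a\|^2+\|b-hF'b\|^2\big)\le1-2ch+L^2h^2.$$

This bounds $\|\tilde G'-\tilde G'^T\|$ and proves (b).

For (c), take $\Phi=I-hF$. By (b) and the first inequality in (2.2),

$$A(Z)\le A(\Phi Z)+A(Z-\Phi Z)\le(1-2ch)A(Z)+h\int_Z\|F\wedge dx\|+O(h^2).$$

Subtract $A(Z)$, divide by $h$ and let $h\to0$. □

**Lemma 3.4** *Suppose that $x_{k+1}=P_\Omega[x_k-h_kF_k+b_k]$, where $0<h_k\le c/(8L^2)$ and $\|b_k\|\le Lh_k^2\|F_k\|$. Then $\|x_k-x_0\|\le2R$ for all $k$, and $\|F\|\le3LR$ on the convex hull of the iterates.*

*Proof* Put $\theta=Lh_k\le1/8$ and $D=\max\{R,\|x_k-x_0\|\}$. Then $\|F_k\|\le2LD$ and $\|b_k\|\le2\theta^2D$. If $\|x_k-x_0\|\ge R$, then (B3) gives

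$$\|x_{k+1}-x_0\|\le\big(\sqrt{1-ch_k+4\theta^2}+2\theta^2\big)D\le(1-\tfrac12ch_k+4\theta^2)D\le D.$$

Otherwise, $\|x_{k+1}-x_0\|\le(1+2\theta+2\theta^2)R\le2R$. Induction proves the first claim, and (B1) gives the second. □

Let $e_k$ be the segment from $x_k$ to $x_{k+1}$, and let $\ell_k$ be its length. For $i<l$, let $C$ be the chord from $x_i$ to $x_l$, and let $g$ be its length. Define

$$Z_{i,l}=\sum_{k=i}^{l-1}e_k-C,\qquad E_{i,l}=\sum_{k=i}^{l-1}\ell_k^2,\qquad\delta_{i,l}=\|x_i-x_l\|+\ell_{i-1}\quad(i\ge1).$$

For both algorithms we shall find a constant $C_1>0$ such that

$$E_{i,l}+A(Z_{i,l})\le C_1\delta_{i,l}^2,\qquad1\le i<l. \tag{3.1}$$

**Lemma 3.5** *Let $\{x_k\}$ be generated by Algorithm 1 with $h\le c^2/(256L^3)$. Then (3.1) holds, and*

$$\sum_{k\ge0}\ell_k^2\le121\kappa LhR^2. \tag{3.2}$$

*Proof* Put $\theta=Lh$, so that $\sqrt\theta\le1/(16\kappa)$. The map $\Phi=P_\Omega\circ(I-hF)$ is $(1+\theta)$-Lipschitz. Fix $i<l$ and abbreviate $Z=Z_{i,l}$ and $E=E_{i,l}$. Since $\Phi x_k=x_{k+1}$, we have the decomposition into cycles

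$$Z=\Phi Z+\sum_{k=i}^{l-1}(e_{k+1}-\Phi e_k)+(e_i+\Phi C-e_l-C). \tag{3.3}$$

First we bound the middle terms. Parametrize $\Phi e_k$ and $e_{k+1}$ by

$$v(u)=\Phi((1-u)x_k+ux_{k+1}),\qquad w(u)=(1-u)x_{k+1}+ux_{k+2}.$$

With $X_k=(1+\theta)^2\ell_k^2-\ell_{k+1}^2\ge0$, we obtain

$$\|v-w\|^2=(1-u)\|v-x_{k+1}\|^2+u\|v-x_{k+2}\|^2-u(1-u)\ell_{k+1}^2\le u(1-u)X_k.$$

Both curves have length at most $2\ell_k$, so (2.2) yields

$$A(e_{k+1}-\Phi e_k)\le\ell_k\sqrt{X_k}\le\tfrac12\big(\sqrt\theta\,\ell_k^2+X_k/\sqrt\theta\big).$$

By telescoping, $\sum_{k=i}^{l-1}X_k\le3\theta E+\ell_i^2$.

Let $m=\max_{x\in C}\|\Phi x-x\|$. By (2.2), the last cycle in (3.3) contributes at most $2mg$. Lemma 3.3(b) gives $A(\Phi Z)\le(1-ch)A(Z)$. Therefore

$$chA(Z)\le2\sqrt\theta\,E+\frac{\ell_i^2}{2\sqrt\theta}+2mg. \tag{3.4}$$

Next we bound $E$ in terms of $A(Z)$. By (2.1), $F_k^T(x_{k+1}-x_k)\le-\ell_k^2/h$. Hence

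$$\int_{e_k}F^Tdx\le-\frac{\ell_k^2}{h}+\frac{L\ell_k^2}2\le-\frac{\ell_k^2}{2h}.$$

Summing and applying Lemma 3.3(a) gives

$$E\le4LhA(Z)+2hJ,\qquad J=-\int_CF^Tdx.$$

Insert (3.4) and use $8\kappa\sqrt\theta\le1/2$ to absorb the term in $E$. This leaves

$$E\le\frac{4\kappa\ell_i^2}{\sqrt\theta}+16\kappa mg+4hJ. \tag{3.5}$$

For $i=0$ we have $\ell_0\le\theta R$, and Lemma 3.4 gives $g\le2R$, $m\le3\theta R$ and $J\le6LR^2$. Thus $E\le(\frac14+96\kappa+24)\theta R^2$, which proves (3.2).

Finally, (2.1) gives $(x_k-x_{k+1})/h-F_k\in N_\Omega(x_{k+1})$, so

$$\operatorname{res}(x_{k+1})\le(1+\theta)\ell_k/h. \tag{3.6}$$

For $i\ge1$ we have $\ell_i\le2\ell_{i-1}$, $m\le\ell_i+3g$, and

$$J\le F_i^T(x_i-x_l)+\tfrac12Lg^2\le\operatorname{res}(x_i)g+\tfrac12Lg^2\le\frac{2\ell_{i-1}g}h+\tfrac12Lg^2.$$

Substituting these bounds into (3.5), and then into (3.4), proves (3.1). □

**Lemma 3.6** *Suppose that (B5) holds, and let $\{x_k\}$ be generated by HDDM with*

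$$\xi\le\min\Big\{1,\ \frac1{4(L+\sigma)},\ \frac c{64L^2}\Big\}. \tag{3.7}$$

*Then $\alpha_k=\xi$ at every iteration, $\{x_k\}$ is bounded, $\ell_k\to0$, (3.1) holds, and*

$$\sum_{k\ge0}\|F_k\|^2\le\frac{32L^2R^2}{c\,\xi^2}. \tag{3.8}$$

*Proof* The Cauchy–Schwarz inequality gives $\gamma_k\ge1$. The first trial therefore has $\xi^2\le h_k\le4\xi$. It is accepted, because

$$F(z_k)^TF_k\ge(1-Lh_k)\|F_k\|^2\ge\sigma h_k\|F_k\|^2.$$

In particular, $h_k\le1/(16\kappa L)$.

Put $q_k=h_k\|F_k\|$. The vector subtracted in Step 3 is the orthogonal projection of $h_kF_k$ onto the line spanned by $F(z_k)$. It differs from $h_kF_k$ by at most $h_k\|F_k-F(z_k)\|\le Lh_kq_k$. Hence Lemma 3.4 applies, and

$$\|x_{k+1}-P_\Omega[z_k]\|\le Lh_kq_k.$$

Let $w=P_\Omega[z_k]$ and $v=z_k-w$. By (2.1), (B5) and $\|w-x_k\|\le q_k$,

$$\|v\|^2=v^T(x_k-w)-h_kv^TF_k\le h_kv^T(F(w)-F_k)\le Lh_kq_k\|v\|.$$

Thus $\|x_{k+1}-z_k\|\le2Lh_kq_k\le q_k/8$, and so $q_k\le8\ell_k/7$. For every $x\in e_k$, it follows that

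$$\Big\|F(x)+\frac{x_{k+1}-x_k}{h_k}\Big\|\le L\ell_k+2Lq_k\le4L\ell_k. \tag{3.9}$$

Fix $i<l$ and let $B=\max_C\|F\|$. Lemma 3.3(c) and (3.9) give

$$2cA(Z_{i,l})\le4LE_{i,l}+Bg. \tag{3.10}$$

Lemma 3.3(a) and (3.9) then give

$$\sum_{k=i}^{l-1}\frac{\ell_k^2}{h_k}\le4LE_{i,l}+2LA(Z_{i,l})+Bg\le8\kappa LE_{i,l}+2\kappa Bg.$$

Since $8\kappa L\le1/(2h_k)$, we conclude that

$$\sum_{k=i}^{l-1}\frac{\ell_k^2}{h_k}\le4\kappa Bg. \tag{3.11}$$

For $i=0$, the right side is at most $24\kappa LR^2$. Hence $\ell_k\to0$ and

$$\sum_kh_k\|F_k\|^2\le(8/7)^2\cdot24\kappa LR^2\le32\kappa LR^2.$$

As $h_k\ge\xi^2$, this proves (3.8). For $i\ge1$, (3.9) gives $B\le(\xi^{-2}+4L)\ell_{i-1}+Lg$. Now (3.11) and (3.10) imply (3.1). □

The distance from the iterates to a solution need not decrease, and solutions need not be isolated. The next lemma replaces the usual Fejér argument. It shows that a sequence satisfying (3.1) cannot make a long excursion and then return.

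**Lemma 3.7** *A bounded sequence with $\ell_k\to0$ that satisfies (3.1) is convergent.*

*Proof* Put $C_2=32C_1+2$. Fix an index $j$ and a linear function $H$ of norm one. We claim that, for all $1\le i<j<l$,

$$D_{i,l}:=H(x_j)-\max\{H(x_i),H(x_l)\}\le C_2\delta_{i,l}. \tag{3.12}$$

Suppose not, and choose a violating pair with $l-i$ minimal. Write $\delta=\delta_{i,l}$. Since $D_{i,l}>0$, we have $E_{i,l}>0$, so (3.1) gives $\delta>0$. Set

$$a=\max\{H(x_i),H(x_l)\},\qquad d=\delta/8,\qquad w=16C_1\delta.$$

Then $H(x_j)>a+w$. Call $e_k$ *short* if $\ell_k<d$. Among the short edges that meet $\{H\le a+w\}$, let $U$ be the union of those with $i\le k<j$, and let $U'$ be the union of those with $j\le k<l$.

Assume first that $\operatorname{dist}(U,U')\ge d$, where the distance to an empty set is infinite. Consider the $1$-Lipschitz functions

$$f=\min\{d,\operatorname{dist}(\cdot,U)\},\qquad\phi=\min\{a+w,\max\{a,H\}\}.$$

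We estimate the integral of $f\,d\phi$ over the three parts of $Z_{i,l}$.

- On the chord, $\phi$ is constant.
- On each short edge before $x_j$, either $f=0$ or $\phi$ is constant. Any other edge before $x_j$ contributes at most $\ell_k\cdot d\le\ell_k^2$ in absolute value.
- After $x_j$, the total change of $\phi$ is $-w$. On each short edge, either $f=d$ or $\phi$ is constant. On any other edge, replacing $f$ by the constant $d$ changes the integral by at most $\ell_k^2$.

Lemma 3.3(a) now yields

$$2C_1\delta^2=w\cdot d\le A(Z_{i,l})+E_{i,l},$$

contrary to (3.1).

Hence there are short edges $e_k$ and $e_{k'}$ with $i\le k<j\le k'<l$, at distance less than $d$, both meeting $\{H\le a+w\}$. It follows that

$$\|x_{k+1}-x_{k'}\|+\ell_k<4d=\delta/2,$$

$$H(x_j)-\max\{H(x_{k+1}),H(x_{k'})\}\ge D_{i,l}-w-d>C_2\delta/2.$$

The second inequality forces $k+1<j<k'$. Thus $(k+1,k')$ is a shorter violating pair. This contradiction proves (3.12).

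Choosing $H$ in the direction of $x_j-x_i$ gives

$$\|x_j-x_i\|\le(C_2+1)\delta_{i,l},\qquad1\le i<j<l.$$

Let $\bar x$ be a cluster point, and let $l\to\infty$ along a subsequence converging to it. Then

$$\sup_{j>i}\|x_j-x_i\|\le(C_2+1)(\|x_i-\bar x\|+\ell_{i-1}).$$

The right side tends to zero as $i\to\infty$ along the same subsequence. Therefore $x_k\to\bar x$. □

**Theorem 3.8** *Suppose that (B1)–(B3) hold with $c>0$.*

*(i) If $h\le c^2/(256L^3)$, Algorithm 1 converges to a point $\bar x\in\Omega$ with $\operatorname{res}(\bar x)=0$, and*

$$\sum_{k\ge1}\operatorname{res}(x_k)^2\le\frac{122L^2R^2}{ch}. \tag{3.13}$$

*If (B4) also holds, then $\bar x$ solves (1.1) and $\|F_k\|\to0$.*

*(ii) If (B5) and (3.7) hold, HDDM converges to a solution of (1.1). It uses two evaluations of $F$ per iteration and satisfies (3.8).*

*Proof* In both cases, convergence follows from Lemmas 3.4–3.7. In (i), the limit satisfies $\bar x=P_\Omega[\bar x-hF(\bar x)]$, so $\operatorname{res}(\bar x)=0$ by (2.1). Estimate (3.13) follows from (3.2) and (3.6), since $121(1+1/256)^2<122$. In (ii), (3.8) shows that the limit is a zero of $F$, and the evaluation count follows from $\alpha_k=\xi$. □

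With the largest step allowed in (i), $O(1+\kappa^3(LR/\epsilon)^2)$ evaluations give $\operatorname{res}\le\epsilon$. By (3.2) and (3.6), it suffices to return the endpoint $x_{k+1}$ of the shortest step. We use this output rule below, where Tikhonov regularization covers $c=0$ and removes the need to know the constants.

**Corollary 3.9** *Suppose that (B1)–(B3) hold with $c\ge0$, and let $F^\mu(x)=F(x)+\mu(x-x_0)$.*

*(i) Let $0<\epsilon\le LR$, $\mu=\epsilon/(4R)$ and $h=\mu^2/(256(L+\mu)^3)$. Algorithm 1 applied to $F^\mu$ finds $x\in\Omega$ with $\operatorname{res}(x)\le\epsilon$ in $O((LR/\epsilon)^5)$ evaluations. The implied constant is absolute.*

*(ii) For $j=1,2,\dots$, let $\hat x_j$ be the output of $64^j$ steps of Algorithm 1 from $x_0$, applied to $F^\mu$ with $\mu=2^{-j}$ and $h=8^{-j}$. Whenever $2^j\ge256(L+1)^3$,*

$$\operatorname{res}(\hat x_j)\le(12L+14)R\,2^{-j}.$$

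*If (B4) also holds, then $\|F(\hat x_j)\|\to0$ and every cluster point of $\{\hat x_j\}$ solves (1.1).*

*Proof* The mapping $F^\mu$ satisfies (B1)–(B3) with constants $L+\mu$, $\mu$ and $R$. The stated steps satisfy the restriction in Theorem 3.8(i). By Lemma 3.4, the residuals of $F$ and $F^\mu$ differ by at most $2\mu R$ at every iterate. After $N$ steps, the output therefore satisfies

$$\operatorname{res}(x)\le(L+\mu)R\sqrt{\frac{122}{\mu hN}}+2\mu R.$$

Substitution gives both estimates. The sequence $\{\hat x_j\}$ is bounded and the graph of $N_\Omega$ is closed. Every cluster point thus has zero residual, and (B4) gives the last claim. □

**Remark 3.10** By Remark 3.2(a), Theorem 3.8(i) and Corollary 3.9(ii) apply to every problem covered by Theorem 3.6 of Halilu et al. (2021). Solvability alone cannot replace (B4) in Theorem 3.8(i). For example, take $S=0$ in Remark 3.2(c) and $\Omega=[-1,1]^n$. The origin is a solution, but $(1,0,\dots,0)^T$ is a fixed point of Algorithm 1 at which $F\ne0$.

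## 4 Worst-case test problems

The results of Sect. 3 apply to $p$-trace monotone mappings for all $p\le2$. We now show that no method has a comparable guarantee for any $p>2$. Since (1.4) weakens as $p$ grows, it suffices to treat $2<p\le3$.

Hiding a zero at the end of a long path is an idea of Hirsch et al. (1989), developed for the Euclidean norm by Rubinstein (2016). The additional task here is to maintain (1.4). We do so with a power-law profile, of the kind used in the theory of $p$-convex functions (Harvey and Lawson 2013).

### 4.1 A mapping built around an arc

Fix $n\ge3$ and $K\ge1$, and put $\beta=(p-2)/36$ and $r_0=\beta/K^2$. The function

$$\varphi_0(r)=\frac\beta{1+\beta}\big(r_0^{1+\beta}r^{-\beta}-r\big)$$

decreases from $+\infty$ to $0$ on $(0,r_0]$. Let $r_1$ solve $\varphi_0(r_1)=4/\beta$. Define continuous functions by

$$(\varphi(r),\chi(r))=\begin{cases}\big(4r/(\beta r_1),\ 8r/r_1-4\big),&0\le r\le r_1,\\ \big(\varphi_0(r),\ \beta\varphi_0(r)\big),&r_1\le r\le r_0,\\ (0,0),&r\ge r_0.\end{cases}$$

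Put

$$\psi=1+\frac\varphi r,\qquad L=3\Big(1+\frac4{\beta r_1}\Big),\qquad\epsilon=\frac{\beta r_1}9.$$

We have $\varphi'=\psi-1$ on $(0,r_1)$ and $\varphi'=-\beta\psi$ on $(r_1,r_0)$. On both intervals,

$$-\beta\psi\le\varphi'\le\psi,\qquad|\chi'|\le2\beta\psi,\qquad|\chi|\le\beta\psi r_0,\qquad1\le\psi\le L/3. \tag{4.1}$$

Let $u:[0,T]\to\mathbb R^n$ be a unit-speed $C^2$ arc such that

$$
\begin{gathered}
u(0)=0,\qquad\|u\|\le2,\qquad\|u''\|\le K,\qquad u^Tu'\ge-\epsilon,\\
\|u(s)-u(s')\|\ge\min\{1,|s-s'|\}/K.
\end{gathered}\tag{4.2}
$$

Let $r=r(x)$ be the distance from $x$ to the arc. If $r<2r_0$, then (4.2) shows that any two nearest parameters differ by at most $4Kr_0$. Within that distance of a nearest parameter, the second derivative of $s\mapsto\frac12\|x-u(s)\|^2$ is at least $1-6K^2r_0\ge1/2$. Hence the nearest parameter $s(x)$ is unique, and this uniform convexity makes it locally Lipschitz in $x$.

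Write $\pi=u(s(x))$, $\tau=u'(s(x))$ and $\nu=(x-\pi)/r$, with $\nu=0$ on the arc. Define

$$F(x)=x+\varphi(r)\nu+\chi(r)\tau\quad\text{if }r<r_0,\qquad F(x)=x\quad\text{otherwise}. \tag{4.3}$$

**Lemma 4.1** *The mapping (4.3) is $L$-Lipschitz and $p$-trace monotone with modulus $(p-2)/6$. Moreover, $\|F(x)\|>\epsilon$ unless $\|x-u(T)\|<r_0$.*

*Proof* The ratio $\varphi/r$ is constant near zero, and both profiles vanish at $r_0$. Thus $F$ is locally Lipschitz. Almost everywhere in the tube $r<r_0$,

$$F'=I+\frac\varphi r\big(I-\nu\nu^T-\tau\nabla s^T\big)+\varphi'\nu\nu^T+\chi'\tau\nu^T+\chi u''\nabla s^T.$$

If $0<s(x)<T$, then $\nu\perp\tau$, and differentiating $(x-\pi)^T\tau=0$ gives

$$\nabla s=\frac{\tau}{1-(x-\pi)^Tu''}=(1+\zeta)\tau,\qquad|\zeta|\le2\beta.$$

In this case, let $\Pi=I-\nu\nu^T-\tau\tau^T$. Almost everywhere on the set where $s(x)\in\{0,T\}$, we have $\nabla s=0$, and we let $\Pi=I-\nu\nu^T$.

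In both cases, $\Pi$ is an orthogonal projector of rank at least $n-2$. By (4.1),

$$F'=I+\frac\varphi r\Pi+\varphi'\nu\nu^T+W,\qquad\|W\|\le2\beta\psi+2\beta\psi+2Kr_0\beta\psi\le5\beta\psi.$$

It follows that $\|F'\|\le3\psi\le L$ and $\frac12(F'+F'^T)\succeq\psi(\Pi-6\beta I)$. Consequently,

$$\lambda_1+\lambda_2+(p-2)\lambda_3\ge\psi(p-2-18\beta)\ge\frac{p-2}2\ge p\cdot\frac{p-2}6.$$

Outside the tube, $F'=I$. This proves the first assertion.

For the second, note that $\|x\|\ge r$, because the arc contains the origin. This settles the case $r\ge r_0$. For $r\le r_1$ we have $\chi=2\beta\varphi-4$, so either $\varphi\ge3$ or $\chi\le-3$.

Suppose that $r<r_0$ and $0<s(x)<T$. Then $\nu\perp\tau$, and there are four cases.

- If $r\le r_1$ and $\varphi\ge3$, then $\nu^TF=\nu^T\pi+r+\varphi\ge1$.
- If $r\le r_1$ and $\chi\le-3$, then $\tau^TF=\tau^T\pi+\chi\le-1$.
- If $r>r_1$ and $\varphi\le r_1/4$, then $\|F\|\ge\|x\|-2\varphi\ge r_1/2>\epsilon$.
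- If $r>r_1$ and $\varphi>r_1/4$, then $\tau^TF\ge\beta\varphi-\epsilon>\epsilon$.

Suppose now that $r<r_0$ and $s(x)=0$. Then $F=(r+\varphi)\nu+\chi\tau$ with $\nu^T\tau\le0$. If $\chi<0$, then $r<r_1$ and $\|F\|^2\ge\varphi^2+\chi^2\ge9$. If $\chi\ge0$, then $r\ge r_1/2$ and $\chi\le\beta\varphi$, so $\|F\|\ge r>\epsilon$.

Only the case $r<r_0$, $s(x)=T$ remains, and this is the stated exception. □

### 4.2 Application to evaluation complexity

**Theorem 4.2** *For every $p\in(2,3]$, there are $L,\epsilon,\omega>0$, depending only on $p$, with the following property. For $n\ge3$, let $\mathcal F$ be the class of $L$-Lipschitz mappings on $\mathbb R^n$ that are $p$-trace monotone with modulus $(p-2)/6$ and satisfy $F(x)=x$ for $\|x\|\ge3$.*

*Suppose that a deterministic or randomized method makes at most $M$ evaluations and, for every $F\in\mathcal F$, returns a point with $\|F(x)\|\le\epsilon$ with probability at least $1/2$. Then*

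$$M\ge\tfrac16e^{\omega^2n/4}-2.$$

Every member of $\mathcal F$ has a zero, by Brouwer's theorem. It also satisfies (B1) and (B3)–(B5) with $\Omega=\mathbb R^n$, $x_0=0$ and $R=6$. Only (B2) has been relaxed.

*Proof* We build a model arc and embed it along random, nearly orthogonal directions. The embedding is a standard lower bound technique; see Carmon et al. (2020).

*The model arc.* Let $B$ be the centred cubic B-spline. It is nonnegative and $C^2$, vanishes outside $(-2,2)$, and satisfies $\sum_jB(t-j)=1$ and $\sum_jjB(t-j)=t$. For $t\ge0$, put

$$b(t)=(B(t-j))_{j\ge-1},\qquad y(t)=\big(1-\max\{1-t,0\}^3\big)\frac{b(t)}{\|b(t)\|}.$$

Then $y(0)=0$ and $y'(0)\ne0$. The norm $\|y(t)\|$ is nondecreasing and equals one for $t\ge1$. The vectors $y(t),y'(t),y''(t)$ are supported on the at most four indices with $|j-t|<2$.

For $t>0$ we have $t=\sum_jjy_j(t)/\sum_jy_j(t)$. Hence $y$ is injective and $y'$ never vanishes. For $t\ge1$, increasing $t$ by one only shifts the coordinates. If $|t-t'|\ge4$, the supports are disjoint and $\|y(t)-y(t')\|\ge1$. Compactness therefore gives an absolute constant $a\in(0,1)$ such that

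$$\|y(t)-y(t')\|\ge a\min\{1,|t-t'|\},\qquad a\le\|y'\|\le1/a,\qquad\|y''\|\le1/a. \tag{4.4}$$

Set $K=8/a^3$, take $L$ and $\epsilon$ from Sect. 4.1, and let $\omega=\epsilon/12<1/16$.

*The embedding.* Let $N=3(M+1)$, and draw $v_{-1},\dots,v_{N+1}$ independently and uniformly from the unit sphere of $\mathbb R^n$. Put

$$Y(t)=\sum_jy_j(t)v_j,\qquad0\le t\le N.$$

Call a family of these vectors *admissible* if $|v_j^Tv_{j'}|\le\omega$ for all $j\ne j'$. For an admissible family, the embedding changes the inner product of coefficient vectors $z,z'$, each with at most eight nonzero entries, by at most $8\omega\|z\|\|z'\|$. In particular, it changes their squared norms by a factor in $[1/2,3/2]$. Since $y^Ty'\ge0$, we also have

$$Y^TY'/\|Y'\|\ge-8\sqrt2\,\omega\ge-\epsilon.$$

Together with (4.4), this shows that $Y$, parametrized by arclength, satisfies (4.2).

Let $F$ be the corresponding mapping (4.3) if the family is admissible, and the identity otherwise. By Lemma 4.1, $F\in\mathcal F$ in both cases. Define $F^{(i)}$ in the same way from $Y|_{[0,3i]}$, using only the vectors with $j\le3i+1$.

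*The queries.* Count the output as query number $M+1$. Consider a simulated run in which the $i$th query $x^i$ is answered by $F^{(i)}(x^i)$. Then $x^i$ is independent of the vectors $v_j$ with $j\ge3i-1$. Let $\mathcal E$ be the event that the whole family is admissible and that

$$|v_j^Tx^i|\le\omega\|x^i\|\qquad\text{for all }i\le M+1\text{ and }j\ge3i-1.$$

For a fixed $x$ and a uniform unit vector $v$, the probability that $|v^Tx|>\omega\|x\|$ is at most $2e^{-\omega^2n/2}$ (Ball 1997, Lemma 2.2). The event $\mathcal E$ involves at most $(3M+6)^2$ such conditions. Thus

$$\Pr(\mathcal E^c)\le18(M+2)^2e^{-\omega^2n/2}.$$

For $t\ge3i$, the point $Y(t)$ involves only indices $j\ge3i-1$, and $\sum_j|y_j(t)|\le2$. On $\mathcal E$, it follows that

$$\|x^i-Y(t)\|^2\ge\|x^i\|^2-4\omega\|x^i\|+1-8\omega\ge1-8\omega-4\omega^2>r_0^2.$$

Hence $F(x^i)=F^{(i)}(x^i)$ for all $i$. By induction, the simulated run coincides with the run on $F$ that uses the same random seed. Its output is farther than $r_0$ from $Y(N)$, so Lemma 4.1 shows that the method fails on $\mathcal E$.

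The assumed success probability therefore gives $1/2\le18(M+2)^2e^{-\omega^2n/2}$, which is the claimed bound. □

## 5 Conclusion

Uniform monotonicity in the convergence theorem of Halilu et al. (2021) has been replaced by a positive lower bound on $\lambda_1+\lambda_2$. Under Lipschitz continuity, coercivity and the boundary condition (B4), the projected iteration with a small step converges to a solution. HDDM does so under (B5) and (3.7). For unconstrained Lipschitz coercive problems, evaluation bounds independent of the dimension exist on the $p$-trace monotone classes exactly when $p\le2$.

Only this threshold is shown to be sharp. The exponents of $\kappa$ and $\epsilon$ are not claimed to be optimal, and faster methods are available when $F$ is monotone. It remains open to determine the best exponents for $p=2$, and to decide whether (B5) can be relaxed for HDDM.
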